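# The Boundary of Privacy in Sparse Clustered Random Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attacker holds one edge sample of a social network with names attached and a second sample with the names removed. At constant mean degree, the known sharp conditions for re-identifying a positive fraction of the users concern locally tree-like networks, and they depend only on the edges that the samples share. We show that in clustered networks the deciding quantity is instead a count of cycles that alternate between the samples.

We consider networks formed by assigning the $O(n)$ vertices of a bounded-degree template to $n$ users nearly uniformly at random. The template is drawn from any known family of $\exp(o(n\log n))$ graphs, and the edge sampling may be arbitrarily dependent. For every set of users, we determine the attacker's uncertainty about their identities up to $o(n\log n)$ bits. We also prove that a linear surplus of alternating cycles lets an attacker without seeds identify a positive fraction of the users. For a known bounded-degree base graph overlaid with random groups, all sampled independently, this gives a sharp and explicit threshold. Small-world networks can be de-anonymized far below the Erdős–Rényi threshold, and some pairs of samples with essentially no common edge can be matched. All results are information-theoretic.

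**Categories and Subject Descriptors:** G.3 [Mathematics of Computing]: Probability and Statistics; K.4.1 [Computers and Society]: Privacy

**General Terms:** Theory, Security

**Keywords:** de-anonymization, graph alignment, clustering, small worlds, matroids

## 1. INTRODUCTION

Removing the names from a social network does not make it safe to publish, because its structure can be matched against another network on the same people [14]. A data holder therefore needs to know how sparse a release must be before no amount of computation can undo the anonymization.

Pedarsani and Grossglauser [17] gave this question its standard form. A hidden generator graph is sampled twice, each edge being kept with probability $s$, and the attacker tries to match the samples. For an Erdős–Rényi generator of constant mean degree $d$, the answer is now known: a positive fraction of the users can be identified if $ds^2>1$, and cannot if $ds^2<1$ [6, 9]. This is the point at which the common edges form a giant component.

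The authors of [17] regarded both the generator and the independent sampling as idealizations. They proposed studying regular, small-world and scale-free generators, and conjectured that structure helps the attacker. They asked whether their model predicts the boundary of privacy when sampling is dependent. They also suggested thinning a network as a way to guarantee anonymity. Such a guarantee is useful only if it survives clustering, which is pervasive in social networks.

Four users show why it might not. Suppose that the first sample contains the edges $ab$ and $cd$, and the second contains $bc$ and $da$. No edge is shared. Yet once $a$, $b$ and $c$ are matched, $d$ is a neighbor of $c$ in one graph and of $a$ in the other, which leaves few candidates. A cycle that alternates between the samples thus acts like one equation on the unknown identities. A common edge is the shortest such cycle, and clustering creates many longer ones.

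**Contribution.** We make this picture exact for the class of sparse generators defined in Section 3. It includes configuration models, affiliation networks, and lattices with random shortcuts. The *surplus* of a set of users is its number of independent alternating cycles minus its size.

1. For any sampling rule, the surplus determines the posterior probability of the true identities of every set of users, to leading order in the exponent (Theorem 4.1).
2. For any sampling rule, if some set has surplus linear in $n$, then an attacker with no seeds identifies a positive fraction of the users (Theorem 4.2).
3. For a base graph overlaid with random groups, sampled independently, we obtain a sharp threshold given by a one-dimensional formula (Theorem 5.1).

The formula proves the conjecture of [17] for random affiliation networks. It also shows that a small world of degree $d$ can lose its anonymity at $s$ of order $1/d$, where the Erdős–Rényi model predicts $1/\sqrt d$. As in [17], we study feasibility, and our attack is not efficient.

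Section 2 reviews related work and Section 3 defines the model. Section 4 proves the two general theorems. Section 5 computes thresholds, and Section 6 discusses what remains open.

## 2. RELATED WORK

Earlier work falls into three groups: thresholds for Erdős–Rényi generators, results for other generators, and methods that we borrow.

In the first group, the exact recovery bound of [17] was sharpened in [5, 22]. At constant degree only partial recovery is possible. Hall and Massoulié [10] gave sufficient conditions for it, Ganassali, Massoulié and Lelarge [9] proved the converse, and Ding and Du [6] proved the matching positive result. Du [7] related the recoverable users to the sets that maximize weighted common edges minus vertices. He motivated this by a heuristic formula for the posterior normalizing constant. Our surplus generalizes his functional at constant degree.

In the second group, Rácz and Sridhar [20] treat inhomogeneous random graphs through cores of the graph of common edges. The closest work is by Vassaux [21]. He gives a sufficient condition for arbitrary pairs of graphs, again in terms of dense sets of common edges. He also proves a converse for conditionally independent edges with probabilities of order $1/n$, obtaining sharp thresholds for Chung–Lu graphs and block models. These generators are locally tree-like. Clustering has been studied for seeded algorithms [3] and for geometric graphs with correlated latent positions [11]. We know of no earlier sharp partial recovery threshold for a clustered generator of constant degree.

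In the third group, our generators extend models of Newman and Watts [15] and the homogeneous case of Bollobás, Janson and Riordan [2]. Counting at scale $n\log n$ is reminiscent of sofic dimension [8]. We use Rado's theorem [16], a telescoping argument in the style of Montanari's pinning lemma [13], and decoding by influential coordinates as in [12]. Theorem 5.1 uses the adaptive interpolation of Barbier and Macris [1], and its formula resembles those for the rank of sparse random matrices [4].

## 3. PROBLEM DEFINITION AND MODEL

Let $V=\{1,\dots,n\}$ be the users, and fix constants $C,\Delta\ge2$. A set is *small* if it has $n^{o(n)}$ elements. We write a.a.s. for "with probability tending to 1".

A *template* is a simple graph $T$ of maximum degree at most $\Delta$ on $N\le Cn$ numbered vertices, called *roles*. An *assignment* $\varphi$ maps roles to users, giving $k_u$ roles to user $u$. The generator $G=\varphi(T)$ has an edge $\varphi(x)\varphi(y)$ for each edge $xy$ of $T$. Loops and parallel edges are kept. For example, a user may have one role in a neighborhood, one in a family and one at work. The pair $(T,\varphi)$ is random, subject to three assumptions.

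- **(A1)** $T$ takes values in a small family.
- **(A2)** Each value of $(T,\varphi)$ with $N$ roles has probability at most $n^{-N+o(n)}$, uniformly.
- **(A3)** $\sum_u k_u\log k_u\le Cn$.

Assumption (A2) holds if roles go to independent uniform users, if an $n$-vertex part of $T$ is placed by a uniform bijection, and for independent combinations of these. Taking $T$ to be a union of disjoint edges gives every configuration model whose degrees satisfy (A3). This includes regular graphs and power laws of exponent above 2.

The *samples* $T_1,T_2$ are random spanning subgraphs of $T$. They may depend in any way on each other and on $(T,\varphi)$. Let $\pi$ be an independent uniform permutation of $V$, which gives each user a pseudonym. The attacker knows the joint law and sees only
$$G_1=\varphi(T_1),\qquad G_2=\pi\varphi(T_2).$$

An *attack* outputs a map $\hat\pi:V\to V$, and *identifies* $u$ if $\hat\pi(u)=\pi(u)$. A *hint* is any random variable with values in a small set. It may depend on everything, including $\pi$. An *assisted* attack also receives a hint. This covers $o(n)$ seeds, and it covers attacks that only shortlist $n^{o(1)}$ pseudonyms per user.

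The network is **anonymous** if every assisted attack a.a.s. identifies $o(n)$ users. It is **de-anonymizable** if some unassisted attack a.a.s. identifies at least $cn$ users, for a constant $c>0$. For these two notions it suffices that $N\le Cn$ and (A3) hold a.a.s., since we may condition on them.

Call the connected components of $T_1$ and of $T_2$ *clusters*. The *cluster graph* $\Gamma$ is the bipartite multigraph with the $T_1$-clusters on one side and the $T_2$-clusters on the other. Each role is an edge of $\Gamma$, joining the two clusters that contain it. For a set $Y$ of roles, let $\nu(Y)$ be its *nullity*, that is, $|Y|$ minus the size of a maximal forest in $Y$. For $S,U\subseteq V$ define
$$f(S)=\nu(\varphi^{-1}S)-|S|,\qquad f^*(U)=\max_{S\supseteq U}f(S),\qquad f^*=f^*(\emptyset),$$
$$r(U)=f^*-f^*(U).$$
We call $f(S)$ the *surplus* of $S$. Nullity is increasing and supermodular, and one role changes it by at most 1.

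If $T$ consists of disjoint edges, then $f(S)$ is the number of common edges inside $S$ minus $|S|$. In that case $r(U)$ counts the tree components of the graph of common edges that meet $U$.

## 4. CONDITIONS FOR ANONYMITY AND FOR MATCHING

We first determine how much the attacker knows.

**THEOREM 4.1.** *Assume (A1)–(A3), with any sampling rule. A.a.s., simultaneously for all $U\subseteq V$, the posterior probability given $(G_1,G_2)$ of the true value of $\pi|_U$ is*
$$n^{-r(U)+o(n)}.$$
*Hence the set $U$ identified by any assisted attack has $r(U)=o(n)$ a.a.s. Conversely, if a random set $U$ has $r(U)=o(n)$ a.a.s., then some assisted attack a.a.s. identifies all of it.*

PROOF. For a discrete random variable $Y$, let $\imath(Y)$ be $-\log_n$ of the probability of its realized value. We write w.o.p. for "with probability $1-\exp(-\omega(n))$". A *name* is an element of a known set of size $O(n)$. An object that can be decoded from a hint and $j=O(n)$ names has at most $n^{j+o(n)}$ possible values. We use two facts.

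- If $Y'$ is a function of $Y$ and a hint, then $\imath(Y')\le\imath(Y)+o(n)$ w.o.p.
- If $Y$ can be decoded from a hint and $j=O(n)$ names, with $j$ possibly random, then $\imath(Y)\le j+o(n)$ w.o.p.

Both hold because $\ell$ values, each of probability or conditional probability below $p$, have total mass below $\ell p$.

Let $\rho_i$ be $N$ minus the number of $T_i$-clusters. We will show that w.o.p., uniformly in $U$,
$$\imath(G_1,G_2,\pi|_U)=\rho_1+\rho_2-f^*(U)+o(n).\tag{1}$$
The first claim follows by subtracting the case $U=\emptyset$ and taking a union bound over $U$.

**Step 1: reductions.** Rename the $j$th role of user $u$ as $(u,j)$. The samples become graphs $F_1,F_2$ on $R=\{(u,j):j\le k_u\}$. A permutation $\sigma$ of $V$ acts by $\sigma(u,j)=(\sigma u,j)$. The set $R$, any subset of it, and the triple $(T,T_1,T_2)$ all qualify as hints.

A graph with $c$ components has at most
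$$(Cn)^c\Delta^{Cn}=n^{c+o(n)}\tag{2}$$
embeddings in a given template. The components of $F_1\cup F_2$ correspond to those of $\Gamma$, so there are $N-\rho_1-\rho_2+\nu$ of them, where $\nu=\nu(R)$. The template and the embedding of $F_1\cup F_2$ in it determine $\varphi$. By (A1) and (A2), each *configuration* $\xi=(F_1,F_2,\pi)$ therefore satisfies
$$\mathsf P\{\xi\}\le n^{-n-\rho_1-\rho_2+\nu+o(n)}.\tag{3}$$

Let $\mathcal O=(F_1,\pi F_2)$. It determines $(G_1,G_2)$. Conversely, it is determined by $(G_1,G_2)$, the sets $R$ and $\pi R$, and the role index $j$ of every half-edge. By (A3), these indices form a sequence of $O(n)$ positive integers with product $\exp(O(n))$. There are $\exp(O(n))$ such sequences, so they form a hint. We may thus prove (1) with $\mathcal O$ in place of $(G_1,G_2)$.

We may also assume that clusters have at most $M=\Delta\lceil\log n\rceil$ roles. To see this, take a rooted spanning tree of each larger cluster. Repeatedly remove a minimal subtree of descendants with at least $\log n$ vertices, until at most $M$ vertices remain. This gives at most $2N/\log n$ connected pieces per sample, each of size at most $M$.

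Deleting the edges between pieces defines another sampling rule. It adds $o(n)$ vertices to $\Gamma$ by splitting, so it changes each $\rho_i$ and each $\nu(Y)$ by $o(n)$. The set of deleted edges is a hint given the old $\mathcal O$. Given the new $\mathcal O$, these edges are recovered from $T_1,T_2$ and the embeddings of the pieces, which form a hint by (2). So (1) for the new rule implies (1) for the old one.

**Step 2: a cycle saves one name.** Choose a *leader* in each cluster. Let $a(x)$ and $b(x)$ be the leaders of the $F_1$-cluster and the $F_2$-cluster of $x$. We call them the *pointers* of $x$. Given the clusters, each graph has at most $(M+1)^{\Delta N}=n^{o(n)}$ possibilities. So $F_i$ can be decoded from a hint and the $\rho_i$ pointers of its non-leaders.

**LEMMA 4.1.** *Let $K\subseteq R$, and suppose that every cluster meeting $K$ has its leader in $K$. There is a hint that, together with $a|_K$ and $b|_K$, has the following property. For every role $x$ whose ends in $\Gamma$ are joined by a path in $K$, each of $a(x)$ and $b(x)$ determines the other.*

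PROOF OF LEMMA. The pointers on $K$ reveal the subgraph of $\Gamma$ with edge set $K$. Either pointer of $x$ identifies the component of this subgraph that contains both ends of $x$. If the component has at most $M$ edges, the hint gives the positions of both ends among its vertices.

There are at most $N/M$ larger components. Fix an isomorphism $\theta$ from $(F_1,F_2)$ to a pair of samples $(T_1,T_2)$. The hint gives this pair and the value of $\theta$ on the first edge of each large component. For every role $y$, it also gives the position of $\theta(y)$ within each of its two clusters.

If $\theta(y)$ is known and $y'$ is known to share a cluster with $y$, then $\theta(y')$ follows. So $\theta$ is known on all edges of the large components, and either pointer of $x$ yields $\theta(x)$. The other pointer is copied from any edge $y$ of the component for which $\theta(y)$ lies in the corresponding cluster of $\theta(x)$. The hint has at most $n^{o(n)}N^{N/M}(M+1)^{4N}=n^{o(n)}$ values. □

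**Step 3: the upper bound in (1).** Let $S\supseteq U$ attain $f^*(U)$, and let $R_S$ be the set of its roles. Take a maximal forest $K\subseteq R_S$, and choose leaders in $K$ whenever possible.

Write down $\pi|_S$, the non-leader pointers of $F_1$, and those of $\pi F_2$ outside $\pi(R_S\setminus K)$. The $\nu(R_S)$ omitted roles are not leaders, so we have used
$$|S|+\rho_1+\rho_2-\nu(R_S)=\rho_1+\rho_2-f^*(U)$$
names. Pointers on $\pi K$ point into $\pi K$, so $\pi|_S$ converts them to $b|_K$. Lemma 4.1 supplies $b$ on $R_S\setminus K$, and $\pi|_S$ converts these values back. We have decoded $(\mathcal O,\pi|_U)$, which proves the upper bound.

**Step 4: the lower bound in (1).** We use the deficiency form of Rado's theorem [16, Section 11.2]. In a matroid with rank function $\mathrm{rk}$, a family of sets $(A_u)_{u\in I}$ has an independent partial transversal of size
$$\min_{J\subseteq I}\Big\{\mathrm{rk}\Big(\bigcup_{u\in J}A_u\Big)+|I\setminus J|\Big\}.$$
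Apply this to the cographic matroid of $\Gamma$, where $\mathrm{rk}(Y)=\nu-\nu(R\setminus Y)$. Let $I=V\setminus U$, and let $A_u$ be the roles of $u$. Writing $J=V\setminus S$ shows that the minimum is $\nu-|U|-f^*(U)$.

Extend the transversal to a basis. Its complement $K$ is a maximal forest of $\Gamma$. Let $w(u)$ be the number of roles of $u$ outside $K$. Then $\sum_u w(u)=\nu$, and at least $\nu-|U|-f^*(U)$ users outside $U$ have $w(u)\ge1$. Hence
$$\sum_{u\in U}(w(u)-1)+\sum_{u\notin U}(w(u)-1)_+\le f^*(U).\tag{4}$$

Choose all leaders in $K$, making each choice a function of $\xi$. Let $Y$ consist of $(\mathcal O,\pi|_U)$ and the following hint: $K$, $\pi K$, the leaders of $F_1$ and of $\pi F_2$, and the numbers $\rho_1,\rho_2,\nu,f^*(U)$. Fix these four numbers. We count the pairs of configurations $\xi,\xi'$ with the same $Y$.

Put $\sigma=\pi'^{-1}\pi$. Then $F_1'=F_1$, $F_2'=\sigma F_2$ and $b'(\sigma x)=\sigma b(x)$. Moreover, $\sigma$ fixes $U$ pointwise and preserves $R$ and $K$. So $w$ is constant on each cycle of $\sigma$. We describe the pair by a hint and the following names.

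- The permutation $\pi$ takes $n$ names.
- If $\sigma$ has $c$ cycles, it takes $n-c$ names. The hint marks one user per cycle, whose image is then forced.
- The non-leader pointers in $a|_K$ and $b|_K$ take $\rho_1+\rho_2-2\nu$ names.
- For one role $x$ in each $\sigma$-orbit of $R\setminus K$, we give $a(x)$. This takes $w$ names per cycle of $\sigma$.

These data determine $b'|_K$. Lemma 4.1 for $\xi$ turns $a(x)$ into $b(x)$, which gives $b'(\sigma x)$. Lemma 4.1 for $\xi'$ turns this into $a(\sigma x)$. Continuing around each orbit recovers all pointers, and hence both configurations.

By (4), the number of names is
$$2n+\rho_1+\rho_2-2\nu+\sum_{\text{cycles}}(w-1)\ \le\ 2n+\rho_1+\rho_2-2\nu+f^*(U).$$
Applying (3) to both configurations gives
$$\sum_y\mathsf P\{Y=y\}^2\le n^{-\rho_1-\rho_2+f^*(U)+o(n)},$$
where $y$ ranges over the values with the four fixed numbers. There are polynomially many choices of these numbers. Markov's inequality now gives $\imath(Y)\ge\rho_1+\rho_2-f^*(U)-o(n)$ w.o.p. Removing the hint proves (1).

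**Step 5: attacks.** Fix $U$ and a value of the attacker's hint. The probability that the resulting guess is correct on $U$ and has posterior probability below $n^{-\varepsilon n}$ there is at most $n^{-\varepsilon n}$. A union bound over $U$ and the hint proves the second claim. For the converse, let the hint give $U$ and the position of $\pi|_U$ in decreasing order of posterior probability. □

A hint can be decisive. A fully observed ring has $r(V)=1$, but its rotations hide every user from an unassisted attacker. The next theorem shows that a linear surplus removes the need for a hint.

**THEOREM 4.2.** *Assume (A1)–(A3), with any sampling rule. If $f^*\ge\delta n$ a.a.s. for a constant $\delta>0$, then the network is de-anonymizable, with $c$ depending only on $\delta$, $C$ and $\Delta$.*

The attacker detaches some edges from a user $u$ in $G_1$ and asks whether $G_2$ helps to predict where they belong. It often does, but this help is lost when $\pi(u)$ is deleted from $G_2$. Only boundedly many pseudonyms can have such an influence.

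PROOF. We first assume only $\mathsf Ef^*\ge\delta n$, and construct an attack that identifies $\Omega(n)$ users in expectation. Entropy $H$ and mutual information $I$ are taken to base $n$.

**Step 1: an entropy deficit.** Each variable in (1) has $n^{O(n)}$ values, so we may take expectations there. Do this with $U=\emptyset$, both for the given rule and for the rule that leaves $T_1$ without edges. Subtracting gives
$$H(G_1\mid G_2)=\mathsf E[\rho_1-f^*]+o(n).$$

List the $m$ edges of $F_1$ in uniformly random order and orientation, so that the half-edges are numbered $1,\dots,2m$. Let $e_0$ map each half-edge to its user. The attacker can generate $e_0$ from $G_1$. Let $D$ map each half-edge to its role index. As before, $H(D)=o(n)$. Let $\mathcal P_0$ be the partition of the half-edges by role. Then
$$H(e_0,\mathcal P_0\mid G_2)\le\mathsf E[\rho_1-f^*+m]+o(n).$$

Two listings that give the same $\mathcal P_0$ differ by an automorphism of $F_1$ with its isolated roles removed. That graph has $|\mathcal P_0|-\rho_1$ components. By (2), $H(\mathcal P_0\mid\xi)\ge\mathsf E[m-|\mathcal P_0|+\rho_1]-o(n)$. Since $\xi$ determines $G_2$,
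$$H(e_0\mid\mathcal P_0,G_2)\le\mathsf E|\mathcal P_0|-\delta n+o(n).\tag{5}$$

**Step 2: the attacker's experiment.** Fix a sufficiently small constant $\varepsilon>0$. Let $Z$ contain each pseudonym independently with probability $\varepsilon$. Let $B$ be $G_2$ with all edges meeting $Z$ removed.

For $i=1,\dots,n'=\lfloor\varepsilon n\rfloor$, pick an independent uniform user $u_i$. Move a uniformly random subset of the half-edges currently at $u_i$ to a new vertex $n+i$. Let $e_i$ be the resulting endpoint map, and put $O_i=(e_i,B)$. Call step $i$ *clean* if $u_i$ was not picked before and the moved set is a class of $\mathcal P_0$. With $\eta=\delta/(16\Delta C)$, define the list
$$L_i(O_i)=\{u:\mathsf P\{u_i=u\mid O_i\}\ge n^{-1+\eta}\}.$$
We will show, for uniformly random $i$ and a constant $c_0>0$, that
$$\mathsf P\{i\text{ is clean},\ u_i\in L_i\}\ge c_0-o(1),\tag{6}$$
$$\mathsf P\{i\text{ is clean},\ u_i\in L_i,\ \pi(u_i)\in Z\}=o(1).\tag{7}$$

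**Step 3: proof of (6).** Let $\mathcal P_j$ partition the half-edges by the value of $(e_j,D)$. It refines $\mathcal P_0$ and has at most $\Delta Cn$ classes. The expected numbers of moved half-edges and removed edges are $O(\varepsilon n)$, and each is described by $O(1)$ names. So $H(\mathcal P_0\mid\mathcal P_j)$, $H(e_j\mid e_0)$ and $H(G_2\mid B)$ are all $O(\varepsilon n)$. For small $\varepsilon$, (5) gives
$$H(e_j\mid\mathcal P_j,B)\le\mathsf E|\mathcal P_j|-\delta n/2.$$

Given $\mathcal P_j$, the map $e_j$ is a vector with one endpoint per class. Call a class *predictable* if its true endpoint has conditional probability at least $n^{-1+4\eta}$, given $\mathcal P_j$, $B$ and the other endpoints. By the chain rule, the entropy of a vector is at least the sum of the entropies of each coordinate given all the others. Each unpredictable class contributes at least $1-4\eta$ to this sum. So the expected number of predictable classes is at least $\delta n/2-4\eta\Delta Cn=\delta n/4$.

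Discard the classes that came from users already picked, of which there are at most $\varepsilon\Delta Cn$ in expectation. Discard also those at users with more than $\kappa$ roles, which by (A3) removes at most $Cn/\log\kappa$ more. For small $\varepsilon$ and a large constant $\kappa$, at least $\delta n/8$ classes remain in expectation. Step $i=j+1$ moves any given one of them with probability at least $2^{-\kappa\Delta}/n$.

So with probability at least $c_0=2^{-\kappa\Delta}\delta/8$, step $i$ is clean and moves a predictable class. In that case $(e_i,D)$ reveals $\mathcal P_i=\mathcal P_j$, the moved class, and all other endpoints. Thus $u_i$ lies in a list of at most $n^{1-4\eta}$ users computed from $(O_i,D)$. Apart from an event of probability at most $n^{-2\eta}$, it follows that $\mathsf P\{u_i\mid O_i,D\}\ge n^{-1+2\eta}$.

It remains to remove $D$. The pair $(O_i,u_i)$ determines $O_{i-1}$, and is generated from it with fresh randomness. So $H(D\mid O_i,u_i)=H(D\mid O_{i-1})$, and by telescoping,
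$$\sum_i I(u_i;D\mid O_i)\le H(D)=o(n).$$
For random $i$, the variable $\log_n(\mathsf P\{u_i\mid O_i,D\}/\mathsf P\{u_i\mid O_i\})$ therefore has mean $o(1)$. As it is a log-likelihood ratio, its negative part has mean at most $1/\log n$. So it is a.a.s. below $\eta$, which proves (6).

**Step 4: proof of (7).** Call a step *lucky* if it satisfies the event in (7), and call the role that it moves lucky too. A.a.s. no user is picked more than $\log n$ times, and we restrict to this event. By (A2), a complete outcome of the model and the experiment has probability at most
$$n^{-N-n'+o(n)}\big/(n!\,m!\,2^m).$$

We count the outcomes with $\ell$ lucky steps. A hint gives $(T,T_1,T_2)$, the set $Z$, the lucky steps, and the roles whose users have pseudonyms in $Z$. For each half-edge, it also says which non-lucky visit to its user moved it, if any. We then specify:

- $\pi$ and the listing, in $n!\,m!\,2^m$ ways;
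- the role moved at each lucky step, in at most $(Cn)^\ell$ ways;
- $\varphi$ on the other roles and $u_i$ at the other steps, in $n^{N+n'-2\ell}$ ways.

This determines $e_{n'}$. It also determines $B$, because no edge of $B$ uses a lucky role. Now undo the steps in reverse order. At a lucky step $O_i$ is known, so $u_i\in L_i(O_i)$ has at most $n^{1-\eta}$ possibilities. This recovers the whole outcome.

The outcomes with $\ell$ lucky steps thus have total probability at most $n^{-\eta\ell+o(n)}$. So a.a.s. only $o(n)$ steps are lucky, which proves (7).

**Step 5: decoding.** Fix everything except $Z$, and let $\chi(Z)$ be the indicator of $u_i\in L_i$. The attacker can compute this function. For each pseudonym $v$, let
$$d_v=\mathsf E_Z\chi-\mathsf E_Z[\chi\mid v\in Z].$$
Bessel's inequality for the independent indicators of $v\in Z$ gives $\sum_v d_v^2\le1/\varepsilon$. So at most $4/(\varepsilon c_0^2)$ pseudonyms have $d_v\ge c_0/2$.

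By (6) and (7), $\mathsf E[\mathbf 1_{\{i\text{ clean}\}}d_{\pi(u_i)}]\ge c_0-o(1)$. Hence $\pi(u_i)$ is one of these pseudonyms with probability at least $c_0/2-o(1)$. A uniform guess among them is correct with probability at least $c_1=\varepsilon c_0^3/9$ for large $n$. Since $u_i$ is an independent uniform user, running the experiment with $u_i=u$ for each $u$ identifies at least $c_1n$ users in expectation.

**Step 6: high probability.** Now assume $f^*\ge\delta n$ a.a.s., and fix $\beta>0$. Consider the laws of $(T,\varphi,T_1,T_2)$ with density at most $1/\beta$ relative to the given law. They satisfy (A1)–(A3) and $\mathsf Ef^*\ge\delta n/2$ uniformly. So each admits an attack with expected score at least $c_2n$, where $c_2>0$ does not depend on $\beta$.

By the minimax theorem, one randomized attack achieves this score for all these laws. Let it begin by relabeling $G_2$ at random, so that its expected score on an instance does not depend on $\pi$. The instances with expected score below $c_2n$ have probability less than $\beta$, since otherwise we could condition on them. On the other instances, using an independent run for each user identifies at least $c_2n/2$ users a.a.s., by Chebyshev's inequality. Finally, let $\beta\to0$ slowly. □

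The two theorems leave only a borderline case, in which $f^*=o(n)$ but some set $S$ of linear size has $f(S)\ge-o(n)$. This case is unstable: adding any positive density of uniformly random common edges gives $S$ a linear surplus. In the model of the next section, it occurs for at most one value of the density parameter.

## 5. THRESHOLDS FOR CLUSTERED NETWORKS

Let $\Lambda_n$ be any known graph on $n$ vertices with maximum degree at most $\Delta$, placed on the users by a uniform bijection. We call it the *base*. Add $\mathrm{Poisson}(\lambda n)$ copies of a fixed graph $Q$, called *groups*, whose roles go to independent uniform users. An edgeless base gives an affiliation network. A lattice base, with $Q$ a single edge, gives the small world of [15].

Each base edge is kept in each sample independently with probability $s$. Each group draws its pair of samples independently from a fixed, arbitrary law. All sampling is independent of the assignment. The assumptions of Section 3 hold after conditioning on an a.a.s. event.

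Two functions summarize the model. Let $\gamma(z)$ be the expected nullity of the cluster graph of one group when each of its roles is retained independently with probability $z$. This is a polynomial, increasing and convex on $[0,1]$ by supermodularity. We assume $\gamma\not\equiv0$, so that $\gamma(z)>0$ for $z>0$.

Let $n\psi_n(h)$ be the expected nullity of the cluster graph of the base when each edge is replaced by $\mathrm{Poisson}(h)$ parallel copies. The proof below shows that $\psi_n$ is convex with slopes in $[0,1]$. We assume $\psi_n\to\psi$ pointwise, which always holds along a subsequence. The transform
$$\psi^*(z)=\sup_{h\ge0}\{hz-\psi(h)\}$$
is finite and continuous on $[0,1]$, with $\psi^*(0)=0$.

**THEOREM 5.1.** *In this model, let*
$$\lambda^*=\inf_{0<z\le1}\frac{\psi^*(z)}{\gamma(z)}.$$
*The network is anonymous if $\lambda<\lambda^*$ and de-anonymizable if $\lambda>\lambda^*$. More precisely, in probability,*
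$$f^*/n\to\max_{0\le z\le1}\{\lambda\gamma(z)-\psi^*(z)\},\tag{8}$$
*and the largest limiting fraction of users that an assisted attack can identify is the largest maximizer $\bar z$ in (8).*

PROOF. Put $g=\lambda\gamma$. Use $\mathrm{Poisson}(t\lambda n)$ groups, for $0\le t\le1$, and place $\mathrm{Poisson}(hn)$ *pins* on independent uniform users. Define
$$W(t,h)=\max_S\{f(S)+\text{number of pins on }S\},\qquad\Phi=\mathsf EW/n.$$
The function $\Phi$ is smooth. The objective is supermodular, so it has a largest maximizer $S^+$. Let $z=|S^+|/n$.

A new pin raises $W$ by 1 if it lands in $S^+$ and by 0 otherwise. In both cases $S^+$ remains a maximizer, so pins can only enlarge it. Thus $\partial_h\Phi=\mathsf Ez$, and $\Phi$ is convex in $h$. At $t=0$, the quantity $-f(S)$ is the forest rank of the base roles of $S$. The pinned users then form a maximizer, and $\Phi(0,h)=\psi_n(h)$.

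We next show that
$$\mathsf Eg(z)\le\partial_t\Phi\le\mathsf Eg(z)+O((hn)^{-1/2}).\tag{9}$$
The derivative is $\lambda$ times the expected gain from one new group, with users $v_1,\dots,v_q$. Keeping $S^+$ gains the nullity of the group's roles that land in $S^+$, which has mean $\gamma(z)$.

Each further role adds at most 1 to this nullity. So any additional gain is at most the gain from pinning the $v_j$ outside $S^+$. That gain is zero unless some $v_j\notin S^+$ belongs to the largest maximizer after $v_1,\dots,v_{j-1}$ are pinned. The probability of this is the increase in $\mathsf Ez$ caused by $j-1$ extra pins. It is at most the total variation distance between $\mathrm{Poisson}(hn)$ and its shift by $j-1$, which is $O((hn)^{-1/2})$. This proves (9).

Define
$$P_n(h,y)=\psi_n(h+g'(y))+g(y)-yg'(y).$$
Fix $y\in[0,1]$ and follow the path $h(t)=h+(1-t)g'(y)$. By (9) and convexity, the derivative of $\Phi$ along it is at least $\mathsf E[g(z)-zg'(y)]\ge g(y)-yg'(y)$. Hence $\Phi(1,h)\ge\max_yP_n(h,y)$.

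For the reverse bound, note that one base edge, group or pin changes $W$ by $O(1)$. The Efron–Stein inequality, in its product and Poisson forms, gives $\operatorname{Var}W=O(n)$ for bounded $h$. Raising $h$ by a constant $\eta>0$ increases $W$ by at least the number of new pins in $S^+$. It follows that $z\le\partial_h\Phi(t,h+\eta)+o(1)$ a.a.s. By (9),
$$\partial_t\Phi(t,h)\le g(\partial_h\Phi(t,h+\eta))+o(1),\tag{10}$$
uniformly for $t\in[0,1]$ and $h$ in compact subsets of $(0,\infty)$.

Fix $\zeta>0$ and choose $h_1$ uniformly in $[h+\zeta,h+2\zeta]$. Solve
$$h'(t)=-g'(y(t)),\qquad y(t)=\partial_h\Phi(t,h(t)),$$
backward from $h(1)=h_1$. Since $g'\circ\partial_h\Phi$ is nondecreasing in $h$, the distance between two solutions does not shrink as $t$ decreases. So $h(t)$ has density at most $1/\zeta$. As $\partial_h\Phi$ is monotone with values in $[0,1]$, the mean of $\partial_h\Phi(t,h(t)+\eta)-y(t)$ is at most $\eta/\zeta$.

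Integrate (10) along the path and use the convexity of $\psi_n$:
$$\begin{aligned}\Phi(1,h)\le\mathsf E\,\Phi(1,h_1)&\le\mathsf E\int_0^1P_n(h_1,y(t))\,dt+O(\eta/\zeta)+o(1)\\&\le\max_yP_n(h,y)+2\zeta+O(\eta/\zeta)+o(1).\end{aligned}$$
Let $n\to\infty$, then $\eta\to0$, then $\zeta\to0$. Substitute $\psi(x)=\max_{z\in[0,1]}\{xz-\psi^*(z)\}$ and maximize over $y$ first. The maximum is at $y=z$, so
$$\Phi(1,h)\to\Psi(h):=\max_{0\le z\le1}\{hz+g(z)-\psi^*(z)\}.$$
At $h=0$, this and the variance bound give (8).

Any $U$ with $r(U)=o(n)$ lies in a set $S$ with $f(S)\ge f^*-o(n)$. Adding independent pins gives $W(1,h)\ge f^*+h|S|-o(n)$ a.a.s. Thus $|U|/n\le(\Psi(h)-\Psi(0))/h+o(1)$, and this quotient tends to $\bar z$ as $h\downarrow0$.

Conversely, at $t=1$ the value $r(S^+)$ is at most the number of pins, and
$$\mathsf Ez\ge(\Phi(1,h)-\Phi(1,0))/h\ge\bar z-o(1).$$
Let $h\to0$ slowly. Then $r(S^+)=o(n)$ a.a.s., and the preceding upper bound forces $z\to\bar z$ in probability. Theorem 4.1 gives the claim about assisted attacks.

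If $\lambda<\lambda^*$, then $\bar z=0$, so the network is anonymous. If $\lambda>\lambda^*$, then the limit in (8) is positive and Theorem 4.2 applies. □

For an edgeless base, $\psi(h)=h-1+e^{-h}$ and
$$\psi^*(z)=z+(1-z)\log(1-z)=z^2/2+z^3/6+\cdots.$$
When $Q$ is a single, independently sampled edge, $\gamma(z)=s^2z^2$ and the mean degree is $d=2\lambda$. We recover the threshold $ds^2=1$ of [6, 9]. Every larger connected group lowers it, as conjectured in [17].

**COROLLARY 5.1 (affiliation networks).** *Let the base be edgeless, and let $Q$ be connected with at least two edges. Sample all edges independently with probability $s\in(0,1)$. Then the critical mean degree $d^*=2|E(Q)|\lambda^*$ is strictly less than $1/s^2$. When $Q$ is a triangle, $d^*=(s+s^2-s^3)^{-2}$.*

PROOF. Let $\tau_{xy}$ be the probability that $x$ and $y$ are connected in one sample of $Q$. They are parallel edges of $\Gamma$ with probability $\tau_{xy}^2$. Put $A=\sum_{x\ne y}\tau_{xy}^2$, summed over ordered pairs. Then $\gamma(z)=Az^2/2+O(z^3)$, and letting $z\to0$ gives $\lambda^*\le1/A$.

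Adjacent pairs have $\tau_{xy}\ge s$, and a path of length two makes a further positive contribution. So $A>2|E(Q)|s^2$.

With three roles, the nullity is at most the number of parallel pairs, because $\Gamma$ is bipartite. Hence $\gamma(z)\le Az^2/2$ and $\lambda^*=1/A$. In a triangle, $\tau_{xy}=s+s^2-s^3$. □

The conjecture does not extend to all structured generators of the same mean degree. In the $d$-regular configuration model with $1/d<s^2<1/(d-1)$, the common edges are locally a subcritical branching process. For every $\varepsilon>0$, all but $\varepsilon n$ users a.a.s. lie in tree components of bounded size. Theorem 4.1 then gives anonymity.

Say that the base *percolates* if there is $\alpha>0$ such that, for each fixed $\ell$ and all large $n$, one sample has in expectation at least $\alpha n$ base roles in clusters of size at least $\ell$.

**COROLLARY 5.2 (small worlds).** *In the model of this section, if the base percolates, then the network is de-anonymizable for every $\lambda>0$.*

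PROOF. By independence and Jensen's inequality, in expectation at least $\alpha^2n$ base roles lie in clusters of size at least $\ell$ in both samples. These roles span at most $2n/\ell$ vertices of $\Gamma$. So $\psi(h)\ge\alpha^2h-2/\ell$ for every $\ell$. Hence $\psi^*(\alpha^2)=0$ and $\lambda^*=0$. □

For instance, take a two-dimensional torus in which each vertex is joined to all vertices within a fixed distance, giving degree $d$. The percolation threshold of the corresponding lattice is $(1+o(1))/d$ as $d\to\infty$ [18]. So for large $d$ and $s=2/d$, any positive density of random shortcuts makes the network de-anonymizable. Yet with few shortcuts, a user has only about $4/d$ common edges on average.

**COROLLARY 5.3 (no common edges).** *Let the base be edgeless, and let $Q$ be a 4-cycle. Put one perfect matching of each group in $T_1$ and the other in $T_2$. Then*
$$\lambda^*=\min_{0<z\le1}\frac{z+(1-z)\log(1-z)}{z^4}\approx0.9768.$$

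PROOF. The cluster graph of a group is a 4-cycle, so $\gamma(z)=z^4$. □

Here each observed graph consists of independent uniform edges, with mean degree $4\lambda$. Under the true matching the two graphs share only $O(1)$ edges in expectation, all by coincidence. Nevertheless, anonymity ends at mean degree about $3.907$, where $\bar z$ jumps from 0 to about $0.97$. The value $\lambda^*$ is the satisfiability threshold of random 4-XORSAT [19], in agreement with the view of each alternating cycle as an equation.

## 6. DISCUSSION AND CONCLUSION

For sparse generators satisfying (A1)–(A3), we determined to leading order what two edge samples reveal about the identities of any set of users. Dependence in the sampling matters only through the clusters that it produces. When the template consists of disjoint edges, the answer reduces to the familiar graph of common edges. In clustered networks, longer alternating cycles count as well, and they can dominate.

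This bears on the proposal in [17] to protect a network by thinning it. A sampling rate chosen to satisfy $ds^2<1$ is safe for an Erdős–Rényi generator. For a small world it can be too large by a factor of order $\sqrt d$. Even a release that has no edge in common with the attacker's data need not be safe.

Several questions remain. We have not determined the exact fraction that an unassisted attacker can identify, or whether such an attacker succeeds at $\lambda=\lambda^*$. Our assumptions treat each tie as either part of a low-entropy template or nearly uniformly placed, so shortcuts spread evenly over all length scales call for a further idea. Finally, our attack computes posterior probabilities by exhaustive enumeration. How much of the surplus an efficient attacker can exploit is open.
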